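# Inference on Granger Causality in a Latent High-dimensional Gaussian Vector Autoregressive Model under Minimal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies tests of Granger causality in a $d$-dimensional Gaussian vector autoregression observed through unknown increasing transformations. Let $s$ be the sparsity of the tested equation and $s_w$ that of the relevant columns of the inverse covariance matrix. Fan, Han and Park (2020) justify a rank-based test when $\max\{s,s_w\}^2\log d=o(\sqrt n)$ and the transition and inverse covariance matrices have bounded absolute row sums. We construct a rank-based test that is valid when $\min\{s,s_w\}\log d=o(\sqrt n)$, with no bounds on row sums. Either nuisance parameter may be fully dense, and the user need not know which. The underlying estimator converges at the rate $n^{-1/2}+\min\{s,s_w\}\log d/n$. When $d\ge\min\{s,s_w\}^{2+\delta}$, this rate cannot be improved even by observing the latent process. The main tool is a sequential correction of the Dantzig selector that controls the population Yule-Walker residual without any sparsity.

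**Keywords:** High-dimensional time series; Gaussian copula process; De-biasing; Dense nuisance parameter; Normal scores; Minimax rate.

**JEL Codes:** C12, C14, C32

## 1 Introduction

Inference on the coefficients of an observed high-dimensional vector autoregressive (VAR) process has been studied by Neykov et al. (2018), Hecq et al. (2019), Deshpande et al. (2019), and Adamek et al. (2023), among others. Fan, Han and Park (2020), henceforth FHP, treat the harder case in which the process is latent. For a fixed lag order $p$, their model is

$$Z_t=A_1Z_{t-1}+\cdots+A_pZ_{t-p}+E_t,\qquad X_t=(f_1(Z_{t,1}),\ldots,f_d(Z_{t,d}))^\top. \tag{1.1}$$

Here $Z_t\in\mathbb R^d$ is Gaussian, the $f_j$ are unknown and strictly increasing, and only $X_1,\ldots,X_n$ are observed. For $k\ne m$, series $k$ fails to Granger cause series $m$ exactly when $\theta:=(A_{1,mk},\ldots,A_{p,mk})^\top$ is zero.

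Two nuisance parameters govern inference on $\theta$. One is the $m$-th row $\beta$ of $A=(A_1,\ldots,A_p)$. The other consists of the columns of $\Sigma^{-1}$ that belong to series $k$, where $\Sigma$ is the covariance matrix of the lagged regressors. Write $s$ and $s_w$ for their sparsity levels. The main result of FHP (their Corollary 3.1 and Theorem 5.2) is that a de-biased Kendall's tau test has correct asymptotic size. It requires

$$\max\{s,s_w\}^2\log d=o(\sqrt n),\quad \|A\|_\infty=O(1),\quad \|\Sigma^{-1}\|_\infty=O(1),\quad \sum_{l=1}^p\|A_l\|_2\le C<1, \tag{1.2}$$

and an assumed lower bound on the asymptotic variance. Sparsity of $A$ does not imply the conditions on $\Sigma^{-1}$. If $p=1$ and $A=I_d/2$, for example, $\Sigma$ can be any well-conditioned correlation matrix, with $s_w=d$ and $\|\Sigma^{-1}\|_\infty$ of order $\sqrt d$.

This paper replaces (1.2) by

$$\min\{s,s_w\}\log d=o(\sqrt n), \tag{1.3}$$

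together with an eigenvalue condition that FHP's assumptions imply. Under (1.3) our test has correct asymptotic size and is consistent whenever $\sqrt n\|\theta\|_2\to\infty$. The variance lower bound is proved rather than assumed. A minimax bound shows that the order $\sqrt n/\log d$ in (1.3) is sharp. If in addition $\max\{s,s_w\}\log(nd)=o(n)$, the estimator can be tuned so that, at and near the null, it has the asymptotic variance of least squares on the latent data.

For independent and directly observed data, thresholds of this type are known. Javanmard and Montanari (2014) allow a dense inverse covariance matrix, and Bradic et al. (2022) allow dense regression coefficients. Conditions on the smaller of the two sparsity levels appear in Javanmard and Montanari (2018), Bradic et al. (2019), Bellec and Zhang (2022), and Liu et al. (2023). Lower bounds are due to Ren et al. (2015) and Cai and Guo (2017). The usual way to handle a dense $\Sigma^{-1}$ is to condition on the design, which fails in a VAR because the regressors contain past innovations. The closest time series result is that of Deshpande et al. (2019). They reach $s=o(\sqrt n/\log d)$ for an observed Gaussian VAR, but restrict the $\ell_1$ norms of the columns of $\Sigma^{-1}$. To our knowledge, sufficiency of (1.3) is new for VAR models even when $Z_t$ is observed.

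Our method has two ingredients. The first is a correction of the Dantzig selector. It keeps the $\ell_1$ error small when the target is sparse, and makes the population residual uniformly small whether or not the target is sparse. The correction is a smoothed form of regularized dual averaging (Xiao, 2010). The idea of enforcing many moment conditions by an online algorithm comes from the literature on multicalibration; see Gupta et al. (2021) and Angelopoulos et al. (2025). We use the corrected estimates in an orthogonal score with sample splitting, as in Chernozhukov et al. (2018).

The second ingredient is the Winsorized normal scores of Liu et al. (2009). For independent data, normal scores are efficient (Klaassen and Wellner, 1997), and Zhao (2026) shows that they reproduce the latent sample correlations entrywise up to second order. Since our directions may be dense, we need a second-order bound in spectral norm. We obtain one at the population level by estimating the margins on a separate stretch of the series and using a Hermite expansion, a standard tool for latent Gaussian series (Düker et al., 2023).

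Section 2 describes the model and estimates the nuisance parameters. Section 3 contains the results on inference, Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the appendix.

As for notation, $[d]=\{1,\ldots,d\}$, $e_i$ is the $i$-th unit vector, and $\|v\|_0$ counts the nonzero entries of $v$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute row sum. Scalar functions act on vectors coordinatewise, and $\Phi$ is the standard normal distribution function. Limits are taken along arbitrary sequences of models that satisfy the stated assumptions, so all results are uniform over such models.

## 2 Estimation of the Nuisance Parameters

### 2.1 The Model and Granger Causality

**Assumption M** (Latent Process). (i) $\{Z_t\}_{t\in\mathbb Z}$ is a centered stationary Gaussian solution of (1.1) with unit variances, and $E_t\sim N(0,\Sigma_E)$ is independent of $\{Z_u\}_{u<t}$. (ii) For a fixed $\kappa>1$ and every $j\ge1$, the covariance matrix of $(Z_1^\top,\ldots,Z_j^\top)^\top$ has its eigenvalues in $[1/\kappa,\kappa]$.

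**Assumption S** (Sample). The data are $X_1,\ldots,X_n$ in (1.1), and each $f_j$ is strictly increasing.

FHP's conditions imply Assumption M by their Lemmas A.3 and A.12. Since $X_{t,j}$ and $Z_{t,j}$ generate the same $\sigma$-field, Granger causality in conditional distribution is the same for the two processes.

Fix $k\ne m$ and put $D=pd$. Define

$$Y_t=Z_{t,m},\qquad V_t=(Z_{t-1}^\top,\ldots,Z_{t-p}^\top)^\top,\qquad U_t=(Y_t,V_t^\top)^\top,$$

and index the coordinates of $U_t$ by $0,\ldots,D$. Then $Y_t=\beta^\top V_t+E_{t,m}$. Let $\Omega=\mathrm{Var}(U_t)$, with blocks $\Sigma=\mathrm{Var}(V_t)$ and $\gamma=\mathrm{Cov}(V_t,Y_t)=\Sigma\beta$.

With $G=\{k,k+d,\ldots,k+(p-1)d\}$ we have $\theta=\beta_G$, and we index $\theta$ by $G$. Let $w_i=\Sigma^{-1}e_i$ and $W=(w_i)_{i\in G}$, and set

$$s=\max\{1,\|\beta\|_0\},\qquad s_w=\max_{i\in G}\|w_i\|_0,\qquad s_*=\min\{s,s_w\}.$$

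No sparsity is imposed on the other rows of $A$.

### 2.2 Estimators

Choose constants $C_0,C_1$ and an integer $K$, and put

$$\ell=\lceil C_0\log(nd)\rceil,\qquad n_0=K\ell,\qquad \lambda=K^{-1/2},\qquad \tau=C_1\lambda,\qquad \eta=\ell\lambda.$$

Thus $\lambda\asymp\sqrt{\log(nd)/n_0}$. We use the following segments of the sample, which are separated by gaps of length $\ell$:

- a first segment $[n_0]$;
- short segments $\{t_j+1,\ldots,t_j+\ell\}$ for $j\in[4K]$, where $t_j=n_0+(2j-1)\ell$;
- a last segment $I=\{9n_0+\ell+1,\ldots,n\}$ of length $n_1$, reserved for Section 3.

**Step 1** (Scores). Let $\widehat F_j$ be the empirical distribution function of $X_{1,j},\ldots,X_{n_0,j}$, clipped to $[\lambda^2,1-\lambda^2]$. Set $\widetilde Z_{t,j}=\Phi^{-1}(\widehat F_j(X_{t,j}))$, and form $\widetilde U_t$ from $\widetilde Z$ as $U_t$ is formed from $Z$. For $b\in[2K]$, let

$$\widehat\Omega_b=\frac1{2\ell}\sum_{l=1}^{\ell}\big(\widetilde U_{t_{2b-1}+l}-\widetilde U_{t_{2b}+l}\big)\big(\widetilde U_{t_{2b-1}+l}-\widetilde U_{t_{2b}+l}\big)^\top,$$

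with blocks $\widehat\Sigma_b$ and $\widehat\gamma_b$.

Steps 2 and 3 take vectors $a_1,\ldots,a_{2K}$ as input and return a vector $\widehat x$. The input $a_b=\widehat\gamma_b$ yields $\widehat\beta$, and the input $a_b=e_i$ yields $\widehat w_i$.

**Step 2** (Dantzig selector). Let $\bar a$ and $\bar\Sigma$ be the averages of $a_b$ and $\widehat\Sigma_b$ over $K<b\le2K$. Take

$$x^{(0)}\in\operatorname{argmin}\big\{\|x\|_1:\ \|\bar a-\bar\Sigma x\|_\infty\le\tau,\ \|x\|_2\le2\kappa\big\},$$

with $x^{(0)}=0$ if the program is infeasible.

**Step 3** (Correction). Let $\varphi(y)=(4\kappa\eta)^{-1}\log(1+e^{\eta y})$, and let $\Pi$ be the projection on the centered Euclidean ball of radius $20\kappa^3$. Start from $S_0^+=S_0^-=-K\tau\mathbf 1\in\mathbb R^D$. For $b=1,\ldots,K$, compute

$$\nu_b=\varphi(S_{b-1}^+)-\varphi(S_{b-1}^-),\qquad \mu_b=\Pi(\nu_b),$$

$$g_b=a_b-\widehat\Sigma_b(x^{(0)}+\mu_b),\qquad S_b^\pm=S_{b-1}^\pm\pm g_b-\tau\mathbf 1.$$

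Return $\widehat x=x^{(0)}+K^{-1}\sum_{b=1}^K\mu_b$.

Step 3 evaluates each residual $g_b$ on data not used before, and moves the coordinates whose accumulated residuals are large. The whole procedure depends only on ranks within each series and does not use $s$ or $s_w$.

### 2.3 Rates of Convergence

**Assumption E.** (i) $C_0\ge1$ and $C_1\ge2$ are fixed and exceed thresholds that depend only on $(\kappa,p)$. (ii) $n_0\le n/20$ and $\log^2(nd)=o(n_0)$.

Part (ii) gives $n_1\ge n/2$, $\lambda\to0$ and $\ell/K\to0$.

**Theorem 2.1.** Suppose Assumptions M, S and E hold. Then

$$\|\Sigma(\widehat\beta-\beta)\|_\infty=O_{\mathbb P}(\lambda),\qquad \|\widehat\beta-\beta\|_1=O_{\mathbb P}(s\lambda),\qquad \|\widehat\beta-\beta\|_2=O_{\mathbb P}(\sqrt s\,\lambda).$$

For $i\in G$, the same bounds hold for $\widehat w_i-w_i$ with $s_w$ in place of $s$.

**Remark 2.2.** The first bound involves the population matrix $\Sigma$ and holds even when $\beta$ is too dense to be estimated consistently. When $n_0\asymp n$, the second bound removes, for the row of interest, the factor $\|A\|_\infty\|\Sigma^{-1}\|_\infty$ from the rate in Theorem 2.3 of FHP.

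## 3 Inference on Granger Causality

### 3.1 A De-biased Estimator and its Rate of Convergence

For $t\in I$, let $\check U_t=(\check Y_t,\check V_t^\top)^\top$ be $\widetilde U_t$ minus its average over $I$. For $i\in G$, define

$$\widetilde\theta_i=\Big\{\widehat\beta_i+\frac1{n_1}\sum_{t\in I}(\widehat w_i^\top\check V_t)(\check Y_t-\widehat\beta^\top\check V_t)\Big\}\Bigg(\frac{\sum_{t\in I}\check V_{t,i}^2}{\sum_{t\in I}\check Y_t^2}\Bigg)^{1/2}. \tag{3.1}$$

The second factor removes the scale error caused by estimating the margins.

**Theorem 3.1.** Suppose Assumptions M, S and E hold. Then

$$\|\widetilde\theta-\theta\|_2=O_{\mathbb P}\big(n^{-1/2}+s_*\lambda^2\big).$$

If $n_0\asymp n$, this rate is $n^{-1/2}+\min\{s,s_w\}\log d/n$.

The minimum appears because the leading bias is $(\widehat w_i-w_i)^\top\Sigma(\beta-\widehat\beta)$. By Theorem 2.1, Hölder's inequality may be applied to it in either direction.

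### 3.2 Variance Estimation and Asymptotic Normality

Define $\widehat\chi_t\in\mathbb R^p$ by

$$\widehat\chi_{t,i}=(\widehat w_i^\top\check V_t)(\check Y_t-\widehat\beta^\top\check V_t)+\tfrac12\widetilde\theta_i(\check V_{t,i}^2-\check Y_t^2),\qquad i\in G.$$

When $\beta$ is dense, these terms can remain serially correlated in the limit, so we estimate a long-run variance. Let $h=\lfloor\sqrt{n_1}\rfloor$ and cut the first $h^2$ points of $I$ into consecutive blocks $J_1,\ldots,J_h$ of length $h$. Let $\widehat\Upsilon$ be the sample covariance matrix, with divisor $h$, of the vectors $h^{-1/2}\sum_{t\in J_j}\widehat\chi_t$, $j\in[h]$.

**Theorem 3.2.** Suppose Assumptions M, S and E hold, and

$$s_*\log(nd)=o(n_0/\sqrt n). \tag{3.2}$$

If $p=1$, or if $\theta=o(1)$, then

$$\sqrt{n_1}\,\widehat\Upsilon^{-1/2}(\widetilde\theta-\theta)\xrightarrow{d}N(0,I_p).$$

When $n_0\asymp n$, condition (3.2) is equivalent to (1.3). Indeed, if $d\ge n^{1/4}$ then $\log(nd)\le5\log d$. Otherwise $s_*\le pn^{1/4}$, so that $s_*\log(nd)=o(\sqrt n)$. Condition (3.2) also implies the growth requirement in Assumption E(ii). For $p=1$, the theorem gives confidence intervals for $A_{1,mk}$ of length $O_{\mathbb P}(n^{-1/2})$.

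### 3.3 A Test for Granger non-Causality

To test $H_0:\theta=0$, let $T_n=n_1\widetilde\theta^\top\widehat\Upsilon^{-1}\widetilde\theta$, with $T_n=\infty$ if $\widehat\Upsilon$ is singular. We reject when $T_n$ exceeds $\chi^2_{p,1-\alpha}$, the $1-\alpha$ quantile of $\chi_p^2$.

**Corollary 3.1.** Suppose Assumptions M, S and E(i) hold, $n_0\asymp n$ with $n_0\le n/20$, and $\min\{s,s_w\}\log d=o(\sqrt n)$. Then $\mathbb P(T_n>\chi^2_{p,1-\alpha})$ tends to $\alpha$ under $H_0$, and tends to one if $\sqrt n\|\theta\|_2\to\infty$.

When both nuisance parameters can be estimated consistently, neither the unknown margins nor the sample splitting need have a first-order cost.

**Theorem 3.3.** Suppose Assumptions M, S, E and (3.2) hold. Assume also that $\theta=o(1)$, $n_0=o(n)$ and $\max\{s,s_w\}\log(nd)=o(n_0)$. Then

$$\sqrt n(\widetilde\theta-\theta)=\frac1{\sqrt n}\sum_{t=p+1}^nW^\top V_tE_{t,m}+o_{\mathbb P}(1),\qquad \widehat\Upsilon=\Sigma_{E,mm}[\Sigma^{-1}]_{G,G}+o_{\mathbb P}(1).$$

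**Remark 3.4.** A suitable $n_0$ exists whenever (1.3) holds and $\max\{s,s_w\}\log(nd)=o(n)$: let $n_0/n\to0$ slowly enough. The expansion is the one that least squares has when $d$ is fixed and $Z_t$ is observed. The Kendall's tau estimator does not attain this variance. At $p=1$, $A=0$ and $\Sigma=I_d$, its asymptotic variance is $\pi^2/9$, while the variance in Theorem 3.3 is $1$.

## 4 A Lower Bound

Let $\mathcal M(r)$ be the set of latent models that satisfy Assumption M with $s\le r$ and $s_w\le r$. Let $\mathbb P_0$ be the null model in which the $Z_t$ are i.i.d. $N(0,I_d)$.

**Theorem 4.1.** For each $\varepsilon\in(0,1)$ there is $c>0$, depending only on $(\varepsilon,\kappa)$, with the following property. Let $3\le r\le d$ and $r\log d\le n$, and put $\delta_n=n^{-1/2}+r\log(1+d/r^2)/n$. Then every test based on $Z_1,\ldots,Z_n$ satisfies

$$\mathbb P_0(\text{reject})+\sup\big\{\mathbb P(\text{accept}):\ \mathbb P\in\mathcal M(r),\ \|\theta\|_2\ge c\delta_n\big\}\ge1-\varepsilon.$$

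Any class defined by bounds on $s$ and $s_w$ whose minimum is $r$ contains $\mathcal M(r)$. If $d\ge r^{2+\delta}$ for a fixed $\delta>0$, then $\log(1+d/r^2)\asymp\log d$, and the rate in Theorem 3.1 is minimax optimal over every such class. If moreover $r\log d/\sqrt n\to\infty$, no test has both properties in Corollary 3.1.

## 5 Concluding Remarks

In the latent Gaussian VAR model, the difficulty of testing Granger causality is determined by the sparser of the two nuisance parameters, and the unknown transformations do not change the rate.

Some limitations remain. The tuning uses an upper bound on $\kappa$. The sample allocation was chosen to keep the proofs short, and we have not studied its finite sample performance. For $p\ge2$, asymptotic normality is proved only at and near the null, which suffices for testing. A growing lag order and simultaneous tests of many pairs are left open.

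## A Proofs

In Sections A.1 and A.2, $n$ is large and $C,c$ are positive constants that depend only on $(\kappa,p,C_0,C_1)$. The constants in the lemmas of Section A.1.3 depend only on $(\kappa,p)$.

### A.1 Proofs in Section 2

#### A.1.1 Notation and reductions

Consider the vector $(Z_t)_{t\le n_0}$ and, for each of the other $4K+1$ segments, the vector of all $U_t$ with $t$ in that segment. Apply Lemma A.1 at each gap. The joint law of these vectors is then within total variation distance

$$(4K+1)\kappa\sqrt D\,\rho^{\lfloor\ell/p\rfloor-1},\qquad \rho=(1-\kappa^{-2})^{1/2},$$

of the product of their laws. This is $o(1)$ when $C_0$ is large. We may therefore assume that the segments are independent.

We also condition on a first segment for which the conclusion of Lemma A.3 holds. Then $\widetilde U_t$ is a fixed coordinatewise function of $U_t$. Put $\bar U_t=\widetilde U_t-\mathbb E\widetilde U_t$ and $\widetilde\Omega=\mathrm{Var}(\widetilde U_t)$, with blocks $\widetilde\Sigma$ and $\widetilde\gamma$. The matrices $\widehat\Omega_b$ are i.i.d. with mean $\widetilde\Omega$. Let $B$ be the diagonal matrix with entries $B_j=\mathbb E[\widetilde U_{t,j}U_{t,j}]$, $0\le j\le D$. Define the rescaled targets

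$$\beta_j^\circ=\frac{B_0\beta_j}{B_j},\qquad w_{i,j}^\circ=\frac{w_{i,j}}{B_iB_j},\qquad j\in[D].$$

Let $(x^\circ,a,s^\circ)$ stand for either $(\beta^\circ,\widetilde\gamma,s)$ or $(w_i^\circ,e_i,s_w)$, so that $a=\mathbb Ea_b$. If $\widetilde\Omega$ were equal to $B\Omega B$, we would have $\widetilde\Sigma x^\circ=a$ exactly. Also $\|\beta\|_2\le\sqrt\kappa$ and $\|w_i\|_2\le\kappa$. Lemma A.4(i) therefore gives

$$\|x^\circ\|_0\le s^\circ,\qquad \|x^\circ\|_2\le2\kappa,\qquad \|a-\widetilde\Sigma x^\circ\|_2\le C\lambda^2,\qquad (2\kappa)^{-1}I_D\preceq\widetilde\Sigma\preceq2\kappa I_D. \tag{A.1}$$

#### A.1.2 Proof of Theorem 2.1

By construction, $\|\widehat x\|_2\le2\kappa+20\kappa^3$. Steps 1 to 4 show that

$$\|\widetilde\Sigma(\widehat x-x^\circ)\|_\infty=O_{\mathbb P}(\lambda),\qquad \|\widehat x-x^\circ\|_1=O_{\mathbb P}(s^\circ\lambda). \tag{A.2}$$

Step 5 returns to the original parameters.

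**Step 1.** We show that $\Delta:=x^{(0)}-x^\circ$ satisfies $\|\Delta\|_1\le Cs^\circ\lambda$ with probability tending to one.

Since $n_0\lambda^2=\ell\ge\log(nd)$, Lemma A.4(iii), (A.1) and a union bound show that $x^\circ$ is feasible with probability tending to one when $C_1$ is large. On that event $\|x^{(0)}\|_1\le\|x^\circ\|_1$, and hence

$$\|\Delta\|_1\le2\sqrt{s^\circ}\|\Delta\|_2,\qquad \Delta^\top\bar\Sigma\Delta\le2\tau\|\Delta\|_1.$$

Let $r_0=\lfloor c'K\rfloor$ for a small constant $c'$. Take a $1/4$-net of the unit sphere on each support of size $\min\{2r_0,D\}$. These nets have at most $(9D)^{2r_0}$ points in total. At each point $v$, Lemma A.4(iii) gives $|v^\top(\bar\Sigma-\widetilde\Sigma)v|\le1/(216\kappa)$ outside an event of probability $2e^{-cK\ell}$. Thus, with probability tending to one, $|v^\top(\bar\Sigma-\widetilde\Sigma)v|\le1/(108\kappa)$ for all $2r_0$-sparse unit vectors $v$.

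Lemma 12 of Loh and Wainwright (2012) states that a quadratic form bounded in absolute value by $\delta$ on such vectors is bounded by $27\delta(\|v\|_2^2+\|v\|_1^2/r_0)$ for all $v$. Hence

$$\Delta^\top\bar\Sigma\Delta\ge(4\kappa)^{-1}\big(\|\Delta\|_2^2-\|\Delta\|_1^2/r_0\big).$$

If $8s^\circ\le r_0$, the right side is at least $\|\Delta\|_2^2/(8\kappa)$, and we obtain $\|\Delta\|_1\le64\kappa s^\circ\tau$. Otherwise $s^\circ\lambda^2\ge c$, and $\|\Delta\|_1\le2\|x^\circ\|_1\le4\kappa\sqrt{s^\circ}\le Cs^\circ\lambda$.

**Step 2.** We record two properties of the residuals. Condition on $x^{(0)}$, and let $\mathcal F_b$ be generated by $\widehat\Omega_1,\ldots,\widehat\Omega_b$. Put $u=\widetilde\Sigma^{-1}a-x^{(0)}$. By (A.1), $\|u+\Delta\|_2\le C\lambda^2$ and $\|u\|_2\le5\kappa$. Write $g_b=r_b+\xi_b$, where

$$r_b=\mathbb E[g_b\mid\mathcal F_{b-1}]=\widetilde\Sigma(u-\mu_b).$$

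Each $\xi_{b,j}$ is a bilinear form of $\widehat\Omega_b-\widetilde\Omega$ in two $\mathcal F_{b-1}$-measurable vectors whose norms are bounded in terms of $\kappa$. By Lemma A.4(iii), there is $C_2=C_2(\kappa,p)$ such that, for $C_1\ge2C_2$,

$$\mathbb E[e^{\pm\eta\xi_{b,j}}\mid\mathcal F_{b-1}]\le e^{C_2\eta^2/\ell}\le e^{\eta\tau/2}. \tag{A.3}$$

If $\nu_b\ne\mu_b$, then $\nu_b-\mu_b$ is a positive multiple of $\mu_b$ and $\|\mu_b\|_2=20\kappa^3$. In that case

$$\mu_b^\top r_b\le\|\mu_b\|_2\{10\kappa^2-\|\mu_b\|_2/(2\kappa)\}=0.$$

So $\nu_b^\top r_b\le\mu_b^\top r_b$ always. Moreover $(u-\mu_b)^\top r_b=r_b^\top\widetilde\Sigma^{-1}r_b\ge\|r_b\|_2^2/(2\kappa)$. Therefore

$$\nu_b^\top r_b+\|r_b\|_2^2/(2\kappa)\le u^\top r_b. \tag{A.4}$$

**Step 3.** We bound a potential function. Define

$$\Psi(y)=\int_{-\infty}^y\varphi(z)\,dz,\qquad P_b=\sum_{j=1}^D\big\{\Psi(S_{b,j}^+)+\Psi(S_{b,j}^-)\big\}.$$

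Direct calculation gives

$$0\le\varphi'\le\min\Big\{\frac1{4\kappa},\eta\varphi\Big\},\qquad \frac{\max\{y,0\}^2}{8\kappa}\le\Psi(y)\le\frac{e^{\eta y}}{4\kappa\eta^2}. \tag{A.5}$$

Because $\eta K\tau=C_1\ell\ge2\log(nd)$ and $\eta^{-2}\le n$, we have $P_0\le1$.

The map $v\mapsto\Psi(\eta^{-1}\log v)$ has derivative $\log(1+v)/(4\kappa\eta^2v)$, so it is increasing and concave on $(0,\infty)$. Jensen's inequality and (A.3) give, for every $\mathcal F_{b-1}$-measurable $y$,

$$\mathbb E[\Psi(y\pm\xi_{b,j})\mid\mathcal F_{b-1}]\le\Psi(y+\tau/2). \tag{A.6}$$

Next, $\eta\tau=C_1\ell/K\to0$, so (A.5) implies $\varphi(y-\tau)\ge e^{-\eta\tau}\varphi(y)\ge\varphi(y)/2$. By convexity of $\Psi$ and (A.5), for all real $y$ and $z$,

$$\Psi(y+z-\tau/2)\le\tfrac12\Psi(y+2z)+\tfrac12\Psi(y-\tau)\le\Psi(y)+z\varphi(y)+\frac{z^2}{4\kappa}-\frac\tau4\varphi(y). \tag{A.7}$$

Apply (A.6) with $y=S_{b-1,j}^\pm\pm r_{b,j}-\tau$, and then (A.7) with $y=S_{b-1,j}^\pm$ and $z=\pm r_{b,j}$. Sum over $j$ and both signs. Since $\sum_{j,\pm}\varphi(S_{b-1,j}^\pm)\ge\|\nu_b\|_1\ge\|\mu_b\|_1$, inequality (A.4) yields

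$$\mathbb E[P_b\mid\mathcal F_{b-1}]\le P_{b-1}+u^\top r_b-\frac\tau4\|\mu_b\|_1.$$

Put $\bar r=K^{-1}\sum_{b\le K}r_b=a-\widetilde\Sigma\widehat x$. Summing over $b$ gives

$$\mathbb EP_K+\frac\tau4\sum_{b=1}^K\mathbb E\|\mu_b\|_1\le1+K\,\mathbb E[u^\top\bar r]. \tag{A.8}$$

**Step 4.** We use (A.8) twice. First, $\|u\|_2$ and $\|\bar r\|_2$ are bounded, so $\mathbb EP_K\le CK$. Since $S_K^\pm=\pm\sum_bg_b-2K\tau\mathbf 1$, the lower bound on $\Psi$ in (A.5) gives

$$\mathbb E\Big\|\sum_{b\le K}g_b\Big\|_\infty\le2K\tau+\sqrt{8\kappa\,\mathbb EP_K}\le CK\lambda.$$

Iterating (A.3) and using Jensen's inequality,

$$\mathbb E\Big\|\sum_{b\le K}\xi_b\Big\|_\infty\le\frac{\log(2D)}\eta+\frac{K\tau}2\le CK\lambda.$$

Thus $\mathbb E\|\bar r\|_\infty\le C\lambda$. With (A.1), this proves the first part of (A.2).

Second, $u^\top\bar r\le\|\Delta\|_1\|\bar r\|_\infty+C\lambda^2$. Insert this in (A.8), divide by $K\tau/4$, and use $K\lambda^2=1$. We get

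$$\mathbb E\|\widehat x-x^{(0)}\|_1\le C(\|\Delta\|_1+\lambda).$$

Step 1 and Markov's inequality give the second part of (A.2).

**Step 5.** Let $x$ be the original target, $\beta$ or $w_i$. Lemma A.4(i) gives $|x_j^\circ-x_j|\le C\lambda|x_j|$ and $\|\widetilde\Sigma-\Sigma\|_2\le C\lambda$. In particular $\|x^\circ-x\|_2\le C\lambda$ and $\|x^\circ-x\|_1\le C\sqrt{s^\circ}\lambda$. As $\|\widehat x\|_2\le C$, (A.2) holds with $(\Sigma,x)$ in place of $(\widetilde\Sigma,x^\circ)$. Finally,

$$\|\widehat x-x\|_2^2\le\kappa\|\widehat x-x\|_1\|\Sigma(\widehat x-x)\|_\infty=O_{\mathbb P}(s^\circ\lambda^2).\qquad\square$$

#### A.1.3 Technical lemmas used in Section 2

**Lemma A.1.** Let $\rho=(1-\kappa^{-2})^{1/2}$ and $j\ge1$. Under Assumption M, any square integrable functions of $(Z_t)_{t\le0}$ and of $(Z_t)_{t\ge jp}$ have correlation at most $\rho^j$ in absolute value. The joint law of these two families is within total variation distance $\kappa\sqrt D\rho^j$ of the product of their laws.

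*Proof.* The process $\{V_t\}$ is Markov, so it suffices to consider the pair $(V_1,V_{jp+1})$. Let $M$ be the regression matrix of $\Sigma^{-1/2}V_{p+1}$ on $\Sigma^{-1/2}V_1$. Assumption M(ii) gives $\mathrm{Var}(V_{p+1}\mid V_1)\succeq\kappa^{-1}I_D\succeq\kappa^{-2}\Sigma$, so $\|M\|_2\le\rho$.

The canonical correlations $\rho_1,\ldots,\rho_D$ of the pair are the singular values of $M^j$, and so are at most $\rho^j$. For Gaussian vectors, the maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). The mutual information of the pair is $-\frac12\sum_i\log(1-\rho_i^2)\le\kappa^2D\rho^{2j}/2$, and Pinsker's inequality gives the second claim. $\square$

**Lemma A.2** (Theorem 1 in Chen et al. (2015)). Let $\zeta_1,\ldots,\zeta_N$ be centered, jointly Gaussian vectors. Suppose that their joint covariance matrix is at most $q$ times its block diagonal part, in the positive semidefinite order. Then, for nonnegative measurable $F_i$,

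$$\mathbb E\prod_iF_i(\zeta_i)\le\prod_i\{\mathbb EF_i(\zeta_i)^q\}^{1/q}.$$

Under Assumption M, the lemma applies to distinct scalars $Z_{t,j}$ with $q=\kappa$. It applies to the vectors $U_t$ with $q=(p+1)\kappa^2$, because each $Z_{t,j}$ enters at most $p+1$ of them. The same $q$ works for the pairs $(U_t,U_t')$, where $U'$ is an independent copy of $U$. Taking the $F_i$ to be exponentials shows that the usual bounds on moment generating functions of independent sums, and hence Bernstein's inequality, hold for these families with changed constants.

**Lemma A.3.** Let $\psi_j=\Phi^{-1}\circ\widehat F_j\circ f_j$, so that $\widetilde Z_{t,j}=\psi_j(Z_{t,j})$. Under Assumptions M, S and E, with probability tending to one, for all $j\in[d]$,

$$\int\{\psi_j(z)-z\}^2\,d\Phi(z)\le C\lambda^2\qquad\text{and}\qquad|\psi_j(z)|\le|z|+C\ \text{ for all }z.$$

*Proof.* We treat $z\le0$; the other half-line is symmetric. Let $\epsilon=\lambda^2$, and let $\mathbb F$ be the empirical distribution function of the uniform variables $\Phi(Z_{t,j})$, $t\le n_0$. Choose $J$ with $2^J\epsilon\le1/2<2^{J+1}\epsilon$. For $v\in[1,2]$ and $0\le i\le J$, set $u_i=v2^i\epsilon$. We claim that, with probability tending to one,

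$$\sum_{i=0}^J\frac{\{\mathbb F(u_i)-u_i\}^2}{u_i}\le C\epsilon\qquad\text{for all }v\in[1,2]\text{ and all }j. \tag{A.9}$$

For a unit vector $\omega\in\mathbb R^{J+1}$, the function $F(u)=\sum_i\omega_iu_i^{-1/2}\mathbb 1(u\le u_i)$ satisfies

$$|F|\le\sqrt2/\lambda,\qquad \int_0^1F^2=\sum_{i,i'}\omega_i\omega_{i'}2^{-|i-i'|/2}\le6.$$

By Bernstein's inequality, for $y\ge1$ its empirical mean deviates from its expectation by more than $y\lambda$ with probability at most $2e^{-cy\ell}$. Take a union bound over $j\in[d]$, over $v\in\{1,1+1/n,\ldots,2\}$, and over a $1/2$-net of at most $5^{J+1}\le n^3$ vectors $\omega$. This proves (A.9) on the grid. Between grid points, monotonicity of $\mathbb F$ bounds $|\mathbb F(u_i)-u_i|$ by the larger of the two neighboring deviations plus $u_i/n$. The claim follows.

Integrating (A.9) against $dv/v$, and also keeping a single term, gives

$$\int_\epsilon^{1/2}\frac{\{\mathbb F(u)-u\}^2}{u^2}\,du\le C\epsilon,\qquad |\mathbb F(u)-u|\le C\sqrt{\epsilon u}\quad(\epsilon\le u\le1/2).$$

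For such $u$, the clipped value of $\mathbb F(u)$ is at least $\max\{\epsilon,u-C\sqrt{\epsilon u}\}\ge cu$ and at most $3/4$. Clipping does not increase its distance from $u$. Since $(\Phi^{-1})'(y)\le C/y$ on $(0,3/4]$, for $u=\Phi(z)\in[\epsilon,1/2]$ we get

$$|\psi_j(z)-z|\le C|\mathbb F(u)-u|/u\le C.$$

This range contributes at most $C\epsilon$ to the integral in the lemma.

If $u=\Phi(z)<\epsilon$, clipping and monotonicity give $\Phi^{-1}(\epsilon)\le\psi_j(z)\le\Phi^{-1}(\epsilon)+C$. Hence $|\psi_j(z)|\le|z|+C$ and $|\psi_j(z)-z|\le C+C\log(\epsilon/u)$. The square of the last bound integrates to $C\epsilon$ over $(0,\epsilon)$. $\square$

**Lemma A.4.** In the setting of Section A.1.1, the following hold for all unit vectors $x,y\in\mathbb R^{D+1}$.

(i) $\|B-I_{D+1}\|_2\le C\lambda$ and $\|\widetilde\Omega-B\Omega B\|_2\le C\lambda^2$.

(ii) $\mathbb E\exp(zx^\top\bar U_t)\le e^{Cz^2}$ for all real $z$, and $\mathbb E|x^\top(\bar U_t-U_t)|^4\le C\lambda$.

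(iii) $\mathbb E\exp\{zx^\top(\widehat\Omega_b-\widetilde\Omega)y\}\le e^{Cz^2/\ell}$ for $|z|\le c\ell$.

*Proof.* (i) Expand each coordinate in the orthonormal Hermite polynomials $H_l$:

$$\bar U_{t,j}=B_jU_{t,j}+\sum_{l\ge2}c_{jl}H_l(U_{t,j}).$$

Lemma A.3 and Parseval's identity give $(B_j-1)^2+\sum_lc_{jl}^2\le C\lambda^2$. Since $\mathbb E[H_l(U_{t,i})H_{l'}(U_{t,j})]=\mathbb 1(l=l')\Omega_{ij}^l$,

$$0\le x^\top(\widetilde\Omega-B\Omega B)x=\sum_{l\ge2}\sum_{i,j}x_ic_{il}\,\Omega_{ij}^l\,x_jc_{jl}\le\kappa\sum_jx_j^2\sum_{l\ge2}c_{jl}^2\le C\lambda^2.$$

Here we used Schur's theorem: entrywise powers of the correlation matrix $\Omega$ are positive semidefinite and have norm at most $\|\Omega\|_2$.

(ii) Each $\bar U_{t,j}$ is a centered function of $U_{t,j}$ bounded by $|U_{t,j}|+C$, and hence is sub-Gaussian. Lemma A.2, applied across coordinates, gives the first claim. Put $\zeta=x^\top(\bar U_t-U_t)$. The proof of (i) gives $\mathbb E\zeta^2\le C\lambda^2$, so $\mathbb E\zeta^4\le(\mathbb E\zeta^2\,\mathbb E\zeta^6)^{1/2}\le C\lambda$.

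(iii) By (ii), $x^\top\widehat\Omega_by$ is an average of $\ell$ products of two sub-Gaussian variables. Each product is sub-exponential and is a function of one pair $(U_t,U_t')$. Apply Lemma A.2 across time. $\square$

### A.2 Proofs in Section 3

#### A.2.1 Notation

We keep the reductions of Section A.1.1. Let $\mathbb E_1$ and $\mathrm{Var}_1$ denote moments conditional on all segments except $I$. Under this conditioning, $\widehat\beta$ and $\widehat w_i$ are fixed vectors of bounded norm. By Lemma A.1, the autocorrelations of any sequence $F(U_t)$ decay geometrically. In particular, for every interval $J\subset I$,

$$\mathrm{Var}_1\Big(\sum_{t\in J}F(U_t)\Big)\le C|J|\,\mathbb E_1F(U_t)^2. \tag{A.10}$$

Let $\bar U$ be the average of $\bar U_t$ over $I$. For vectors $x,y$ of bounded norm that are fixed under the conditioning,

$$(x^\top\check U_t)(y^\top\check U_t)=(x^\top U_t)(y^\top U_t)+R_t-(x^\top\bar U)y^\top\bar U_t-(y^\top\bar U)x^\top\bar U_t+(x^\top\bar U)(y^\top\bar U), \tag{A.11}$$

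where $R_t=(x^\top\bar U_t)(y^\top\bar U_t)-(x^\top U_t)(y^\top U_t)$. Lemma A.4(ii) gives $\mathbb E_1R_t^2\le C\sqrt\lambda$. By (A.10), $x^\top\bar U$ and $y^\top\bar U$ are $O_{\mathbb P}(n^{-1/2})$. Finally, define

$$\chi_{t,i}=(\widehat w_i^\top V_t)(Y_t-\widehat\beta^\top V_t)+\tfrac12\theta_i(V_{t,i}^2-Y_t^2),\qquad \Upsilon=\mathrm{Var}_1\Big(n_1^{-1/2}\sum_{t\in I}\chi_t\Big).$$

By (A.10), $\|\Upsilon\|_2\le C$.

#### A.2.2 Proof of Theorem 3.1

Write $\mathbb G(F)=n_1^{-1}\sum_{t\in I}(F_t-\mathbb E_1F_t)$. Averaging (A.11) and applying (A.10) to $R_t$ gives

$$\frac1{n_1}\sum_{t\in I}(x^\top\check U_t)(y^\top\check U_t)=x^\top\widetilde\Omega y+\mathbb G\{(x^\top U)(y^\top U)\}+o_{\mathbb P}(n^{-1/2}). \tag{A.12}$$

The $\mathbb G$ term is $O_{\mathbb P}(n^{-1/2})$.

Put $\Delta_\beta=\widehat\beta-\beta^\circ$ and $\Delta_w=\widehat w_i-w_i^\circ$. Then

$$\widehat\beta_i+\widehat w_i^\top(\widetilde\gamma-\widetilde\Sigma\widehat\beta)-\beta_i^\circ=-\Delta_w^\top\widetilde\Sigma\Delta_\beta+(e_i-\widetilde\Sigma w_i^\circ)^\top\Delta_\beta+\widehat w_i^\top(\widetilde\gamma-\widetilde\Sigma\beta^\circ).$$

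The last two terms are $O(\lambda^2)$ by (A.1) and the Cauchy-Schwarz inequality. By (A.2),

$$|\Delta_w^\top\widetilde\Sigma\Delta_\beta|\le\min\big\{\|\Delta_\beta\|_1\|\widetilde\Sigma\Delta_w\|_\infty,\ \|\Delta_w\|_1\|\widetilde\Sigma\Delta_\beta\|_\infty\big\}=O_{\mathbb P}(s_*\lambda^2).$$

By (A.12), the first factor in (3.1) therefore equals

$$\beta_i^\circ+\mathbb G\{(\widehat w_i^\top V)(Y-\widehat\beta^\top V)\}+O_{\mathbb P}(s_*\lambda^2)+o_{\mathbb P}(n^{-1/2}).$$

We have $\widetilde\Omega_{jj}=B_j^2+O(\lambda^2)$ and $B_j=1+O(\lambda)$. By (A.12) and a Taylor expansion, the second factor equals

$$B_i/B_0+\tfrac12\mathbb G(V_i^2-Y^2)+O(\lambda^2)+o_{\mathbb P}(n^{-1/2}).$$

Multiply the two factors, using $\beta_i^\circ B_i/B_0=\theta_i$ and $\beta_i^\circ=\theta_i+O(\lambda)$. This gives

$$\widetilde\theta-\theta=\mathbb G(\chi)+O_{\mathbb P}(s_*\lambda^2)+o_{\mathbb P}(n^{-1/2}), \tag{A.13}$$

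which proves the first claim. The case distinction after Theorem 3.2 allows $\log(nd)$ to be replaced by $\log d$ when $n_0\asymp n$. $\square$

#### A.2.3 Proof of Theorem 3.2

By (3.2), the remainder in (A.13) is $o_{\mathbb P}(n^{-1/2})$.

Let $v\in\mathbb R^p$ be a unit vector, and stack in $\mathbf Z$ all $Z_u$ that enter $(U_t)_{t\in I}$. Then $\sum_{t\in I}v^\top\chi_t=\mathbf Z^\top Q\mathbf Z$ for a symmetric matrix $Q$. Each coordinate enters at most $p+1$ summands, so $\|Q\|_2\le C$. Diagonalizing, we can write

$$\sum_{t\in I}v^\top(\chi_t-\mathbb E_1\chi_t)=\sum_jq_j(\zeta_j^2-1),\qquad \max_j|q_j|\le C,\qquad n_1v^\top\Upsilon v=2\sum_jq_j^2\ge\frac{2\|Q\|_F^2}{\kappa^2}, \tag{A.14}$$

where the $\zeta_j$ are conditionally independent standard normal variables.

**Step 1.** We show that $\lambda_{\min}(\Upsilon)\ge c$ with probability tending to one. All estimates below are uniform in $v$. Put $x=\sum_{i\in G}v_i\widehat w_i$. Theorem 2.1 gives $(\Sigma x)_G=v+o_{\mathbb P}(1)$, so $\|x\|_2\ge1/(2\kappa)$ with probability tending to one. By passing to subsequences, it suffices to treat three cases.

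*Case 1: $p=1$.* The only part of $v^\top\chi_t$ that multiplies variables from different dates is $(x^\top Z_{t-1})Z_{t,m}$. Hence $\|Q\|_F^2\ge n_1\|x\|_2^2/2$, and (A.14) applies.

*Case 2: $\theta=o(1)$ and $s_*=s$.* Here $\|\widehat\beta-\beta\|_2=o_{\mathbb P}(1)$. Thus $v^\top\chi_t$ differs from the martingale difference $(x^\top V_t)E_{t,m}$ by $o_{\mathbb P}(1)$ in conditional mean square. By (A.10),

$$v^\top\Upsilon v=\Sigma_{E,mm}\,x^\top\Sigma x+o_{\mathbb P}(1).$$

Assumption M(ii) gives $\Sigma_{E,mm}\ge1/\kappa$, which settles this case.

*Case 3: $\theta=o(1)$ and $s_*=s_w$.* Here $x_G=[\Sigma^{-1}]_{G,G}v+o_{\mathbb P}(1)$, so $\|x_G\|_2\ge1/(2\kappa)$ with probability tending to one. For $i\in G$,

$$|\widehat\beta_i-\theta_i|=|w_i^\top\Sigma(\widehat\beta-\beta)|\le\|w_i\|_1\|\Sigma(\widehat\beta-\beta)\|_\infty=O_{\mathbb P}(\sqrt{s_w}\,\lambda)=o_{\mathbb P}(1).$$

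By (A.10), replacing $\widehat\beta_G$ and $\theta$ by zero in $\chi_t$ changes $\Upsilon$ by $o_{\mathbb P}(1)$. After this replacement, $v^\top\chi_t=(x^\top V_t)(Y_t-\widehat\beta^\top V_t)$, and series $k$ occurs only in the first factor.

Let $x_{(l)}$ be the coefficient of $Z_{t-l,k}$ in the first factor. Let $y_{(l)}$ be the coefficient of $Z_{t-l,m}$ in the second, so that $y_{(0)}=1$. Whenever $u+1,\ldots,u+p\in I$ and $j\in[p]$, the monomial $Z_{u,k}Z_{u+j,m}$ has coefficient

$$\pi_j=x_{(j)}+\sum_{l=j+1}^px_{(l)}y_{(l-j)}$$

in $\mathbf Z^\top Q\mathbf Z$. The map $x_G\mapsto\pi$ is triangular, with unit diagonal and bounded entries. Hence $\|\pi\|_2\ge c\|x_G\|_2$, and $\|Q\|_F^2\ge(n_1-p)\|\pi\|_2^2/2\ge cn_1$. Now apply (A.14).

**Step 2.** We show that $\sqrt{n_1}\,\Upsilon^{-1/2}\mathbb G(\chi)\xrightarrow{d}N(0,I_p)$. On the event $\lambda_{\min}(\Upsilon)\ge c$, (A.14) gives

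$$\frac{\sum_jq_j^4}{(\sum_jq_j^2)^2}\le\frac C{n_1}$$

uniformly in $v$. Lyapunov's theorem and the Cramér-Wold device give the limit conditionally, and hence unconditionally.

**Step 3.** We show that $\widehat\Upsilon-\Upsilon=o_{\mathbb P}(1)$. This step holds for all $p$ and $\theta$.

For a scalar sequence $F=(F_t)$, let $\mathrm{sd}(F)$ be the sample standard deviation of the $h$ numbers $h^{-1/2}\sum_{t\in J_j}F_t$. This is a seminorm that vanishes on constants. When $F_t=F(U_t)$, (A.10) gives $\mathbb E_1\mathrm{sd}(F)^2\le C\,\mathbb E_1F_t^2$. It follows that the first term on the right of (A.11) has seminorm $O_{\mathbb P}(1)$, and the other terms have seminorm $o_{\mathbb P}(1)$. Since $\widetilde\theta-\theta=o_{\mathbb P}(1)$, we obtain $\mathrm{sd}(v^\top\widehat\chi-v^\top\chi)=o_{\mathbb P}(1)$.

Let $L_j=h^{-1/2}\sum_{t\in J_j}v^\top(\chi_t-\mathbb E_1\chi_t)$. This is a centered Gaussian quadratic form, so $\mathbb E_1L_j^4\le15(\mathbb E_1L_j^2)^2\le C$. By Lemma A.1, the averages of $L_j$ and of $L_j^2$ over $j\in[h]$ have conditional variance $O(1/h)$. Therefore $\mathrm{sd}(v^\top\chi)^2=\mathbb E_1L_1^2+o_{\mathbb P}(1)$.

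By geometric decay of the autocovariances, both $\mathbb E_1L_1^2$ and $v^\top\Upsilon v$ are within $O(1/h)$ of the long-run variance of $v^\top\chi_t$. Thus $v^\top(\widehat\Upsilon-\Upsilon)v=o_{\mathbb P}(1)$ for each $v$, which suffices because $p$ is fixed.

Steps 1 to 3 and (A.13) prove the theorem. $\square$

#### A.2.4 Proofs of Corollary 3.1 and Theorem 3.3

The conditions of the corollary imply (3.2) and Assumption E. The statement on size then follows from Theorem 3.2. For any $\theta$, Step 3 above gives $\|\widehat\Upsilon\|_2=O_{\mathbb P}(1)$, and Theorem 3.1 gives $\widetilde\theta=\theta+O_{\mathbb P}(n^{-1/2})$. Hence $T_n\ge n_1\|\widetilde\theta\|_2^2/\|\widehat\Upsilon\|_2$ diverges in probability when $\sqrt n\|\theta\|_2\to\infty$.

Under the conditions of Theorem 3.3, both $\widehat\beta$ and $\widehat w_i$ are consistent in Euclidean norm by Theorem 2.1. Thus $\mathbb E_1\|\chi_t-W^\top V_tE_{t,m}\|_2^2=o_{\mathbb P}(1)$. By (A.10), (A.13) and Step 3 above,

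$$\widetilde\theta-\theta=\frac1{n_1}\sum_{t\in I}W^\top V_tE_{t,m}+o_{\mathbb P}(n^{-1/2}),\qquad \widehat\Upsilon=\Sigma_{E,mm}W^\top\Sigma W+o_{\mathbb P}(1).$$

These statements involve only the segments, so they also hold under the original law. We have $W^\top\Sigma W=[\Sigma^{-1}]_{G,G}$ and $n_1/n\to1$. The terms with $t\notin I$ are $o(n)$ martingale differences of bounded variance, so their sum is $o_{\mathbb P}(\sqrt n)$. $\square$

### A.3 Proof in Section 4

We prove Theorem 4.1 by embedding in a VAR a sparse mixture of the kind used by Ren et al. (2015) and Cai and Guo (2017).

**Step 1** (Embedding). Let $\Gamma$ be a symmetric $d\times d$ matrix with zero diagonal and $\|\Gamma\|_2\le1-1/\kappa$. Suppose it vanishes outside the principal submatrix on a set of at most $r$ indices that contains $k$ and $m$. Let $O_t$ be i.i.d. $N(0,I_d+\Gamma)$. Set $Z_{t,m}=O_{t,m}$ and $Z_{t,j}=O_{t+1,j}$ for $j\ne m$.

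This process satisfies Assumption M with $A_2=\cdots=A_p=0$. Only row $m$ of $A_1$ can be nonzero, and it contains the regression coefficients of $O_{t,m}$ on the other coordinates of $O_t$. Up to a permutation, $\Sigma$ is block diagonal, and its blocks are principal submatrices of $I_d+\Gamma$. Hence the model belongs to $\mathcal M(r)$. The choice $\Gamma=0$ gives $\mathbb P_0$.

The sample is a function of $O_1,\ldots,O_{n+1}$. Let $\Lambda_\Gamma$ be the likelihood ratio of these vectors with respect to $\Gamma=0$. A Gaussian integral gives

$$\mathbb E_{\mathbb P_0}[\Lambda_\Gamma\Lambda_{\Gamma'}]=\det(I_d-\Gamma\Gamma')^{-(n+1)/2}. \tag{A.15}$$

Below, $c_0\in(0,1)$ is a small constant depending only on $(\varepsilon,\kappa)$.

**Step 2** (The parametric term). Take $\Gamma=\omega(e_ke_m^\top+e_me_k^\top)$ with $\omega=\{c_0/(2n+2)\}^{1/2}$. Then $\|\theta\|_2=\omega$. By (A.15), the chi-square divergence from $\mathbb P_0$ is at most $(1-\omega^2)^{-(n+1)}-1\le e^{c_0}-1$.

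**Step 3** (The sparsity term). Let $y=(d-2)/(r-2)^2$, and let $S$ be a uniformly chosen subset of $[d]\setminus\{k,m\}$ of size $r-2$. Put

$$u=\Big\{\frac{c_0\log(1+y)}{4(n+1)}\Big\}^{1/2}\mathbf 1_S,\qquad \Gamma=(e_k+e_m)u^\top+u(e_k+e_m)^\top.$$

Since $r\log d\le n$, we have $\|u\|_2^2\le c_0/4$. So $\|\Gamma\|_2=\sqrt2\|u\|_2$ is small enough for Step 1. Given all coordinates other than $k$ and $m$, the variables $O_{t,k}$ and $O_{t,m}$ have covariance $-\|u\|_2^2$ and variances $1-\|u\|_2^2$. Using $r-2\ge r/3$ and $y\ge d/r^2$,

$$\|\theta\|_2=\frac{\|u\|_2^2}{1-\|u\|_2^2}\ge\frac{c_0\,r\log(1+d/r^2)}{24n}.$$

For two draws $S$ and $S'$, we have $\det(I_d-\Gamma\Gamma')=(1-2u^\top u')^2$. So (A.15) is at most

$$e^{4(n+1)u^\top u'}=(1+y)^{c_0|S\cap S'|}.$$

For independent draws, $|S\cap S'|$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Since $(1+y)^{c_0}-1\le c_0y$, the chi-square divergence of the mixture from $\mathbb P_0$ is at most

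$$\Big(1+\frac{r-2}{d-2}\,c_0y\Big)^{r-2}-1\le e^{c_0}-1.$$

In both Steps 2 and 3, the total variation distance from $\mathbb P_0$ is at most $\sqrt{e^{c_0}-1}\le\varepsilon$. The two error probabilities of any test therefore sum to at least $1-\varepsilon$. Choosing the construction with the larger value of $\|\theta\|_2$ proves the theorem. $\square$
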